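# The limit of the marginalised Gaussian SDE filter, and two sharp thresholds on the order of its prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginalised Gaussian SDE filter of Le Fay, Särkkä and Corenflos places the coefficients of a polynomial Brownian approximation in the state of a probabilistic ODE solver, and so has explicit transition densities. It came without a convergence theory, and its EKF1 version was observed to be biased. We determine what it converges to.

We treat autonomous, non-explosive SDEs with smooth drift and constant diffusion matrix, under $q$-times integrated Brownian priors of fixed scale, with the drift linearised once per step. Under constant-rank and non-explosion conditions, the filter converges in law to an explicit diffusion, whose drift and noise covariance are the true ones multiplied by a common matrix. If the linearised SDE is everywhere controllable with index $\nu$, this is the right diffusion exactly when $q\ge\nu$. The transition density requires more: it approaches that of the linearised SDE in total variation exactly when $q\ge2\nu-1$.

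For controllable linear SDEs, and for a nonlinear class containing elliptic, kinetic Langevin and FitzHugh–Nagumo models, the total variation distance between the laws of the simulated and true discrete paths tends to $0$ if $q\ge 2\nu-1$ and to $1$ otherwise. On the FitzHugh–Nagumo test problem with unit prior scale, the original method ($q=1$) keeps one tenth of the noise variance.

## 1 Introduction

Let $X$ solve the stochastic differential equation (SDE)

$$
dX_t=\mu(X_t)\,dt+\sigma\,dB_t,\qquad X_0=x_0\in\mathbb R^d,\qquad t\in[0,T],\tag{1}
$$

where $B$ is an $m$-dimensional Brownian motion and $\sigma\in\mathbb R^{d\times m}$. Write $a=\sigma\sigma^\top$. A numerical scheme with step $\delta=T/K$ can be asked to do two things. For simulation, its paths should converge in law to $X$. For inference, its transition densities should approximate those of $X$. The second demand is much stronger when $a$ is singular and the noise reaches some coordinates only through the drift. Such hypoelliptic models have required purpose-built likelihoods (Pokern et al., 2009; Ditlevsen and Samson, 2019; Melnykova, 2020).

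Le Fay et al. (2025) brought Gaussian ODE filters (Tronarp et al., 2019) to (1) by replacing $B$ with the piecewise parabolas of Foster et al. (2020). They proved strong convergence for two methods that draw each parabola before solving. Their third method, the *marginalised Gaussian SDE filter*, treats the coefficients of the parabola as part of the state, which yields closed-form transition densities. They give no theorem for it. In their FitzHugh–Nagumo experiment it converges with the crude EKF0 linearisation and is biased with the finer EKF1 one, which they tentatively attribute to accumulating errors.

Conditioning a solver is known to affect its random inputs. Yao et al. (2025) show that an ODE filter estimates uncertain inputs instead of averaging over them. Closest to this article, Fischer et al. (2026) show that the latent force filter of Schmidt et al. (2021) reweights the force by a Gibbs factor, and they describe its failure for very small and very large prior scales. Obermayr and Peharz (2026) study a related bias in Bayesian physics-informed networks. These results do not say whether the reweighting of a Brownian input survives as $\delta\to0$. We find that this depends on how the order of the prior compares with the degeneracy of the noise.

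**Outline and Contributions.**

1. **Goal.** We ask which process the marginalised filter simulates, and which priors make its paths and its likelihood correct.
2. **Results.** Let $q$ be the order of the prior and $\nu$ the controllability index of the linearised SDE.
   - (i) **Limit diffusion.** Under constant-rank and non-explosion conditions, we identify the limit for every $q$, including the original EKF1 algorithm (Theorem 3.1). For $q=1$ and drifts with bounded derivatives, exact nonlinear conditioning loses the same amount of noise (Proposition 3.2).
   - (ii) **Likelihood.** The transition density matches that of the linearised SDE exactly when $q\ge2\nu-1$ (Theorem 3.3). For the models of Assumption 3, this gives a zero–one law for the whole discrete path (Theorem 3.4).
   - (iii) **Calibration.** When $q<\nu$, a step-dependent prior scale can repair the paths, but none repairs the transition density (Proposition 3.5).

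Section 2 recalls the filter and the notion of controllability. Section 3 states the results, Section 4 works out two models, and Section 5 discusses limitations. The proofs are in Section 6.

## 2 Background

### 2.1 Polynomial Approximation of the Brownian Motion

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. On a step $[0,\delta]$, the degree-$p$ approximation $\beta$ of Foster et al. (2020) satisfies

$$
\dot\beta(\delta u)=\delta^{-1/2}\xi(u),\qquad \xi(u)=\sum_{j=0}^{p-1}\xi_j\phi_j(u),\tag{2}
$$

with independent $\xi_j\sim\mathcal N(0,I_m)$. The Brownian increment is $\sqrt\delta\,\xi_0$, and $p=2$ gives the parabola.

### 2.2 The Marginalised Gaussian SDE Filter

Algorithm 4 of Le Fay et al. (2025), which we call the *original filter*, takes $p=2$. With the integrated Brownian prior and current value $x$, its model is

$$
Y(t)=x+t\big(\mu(x)+\sigma\dot\beta(0)\big)+\eta\int_0^tW_s\,ds,\qquad \dot Y(\delta)-\mu(Y(\delta))-\sigma\dot\beta(\delta)=0.\tag{3}
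$$

Here $W$ is an independent $d$-dimensional Brownian motion and $\eta>0$ is the prior scale. The pair $(Y,\xi)$ is conditioned on the second equation, and the next value is drawn from the conditional law of $Y(\delta)$.

To keep the update Gaussian, $\mu$ is expanded at the predicted mean $\bar x=x+\delta\mu(x)$. EKF1 replaces $\mu(y)$ by $\mu(\bar x)+D\mu(\bar x)(y-\bar x)$, and EKF0 replaces it by $\mu(\bar x)$.

### 2.3 Degenerate Noise and Local Linearisation

Write $b=\mu(x)$ and $J=D\mu(x)$. Set $V_0(x)=\{0\}$ and

$$
V_j(x)=\operatorname{range}[\sigma,J\sigma,\dots,J^{j-1}\sigma].
$$

Let $\Pi_j(x)$ be the orthogonal projector onto $V_j(x)^\perp$. The spaces $V_j(x)$ increase strictly until they become constant. The *controllability index* $\nu(x)$ is the least $j$ with $V_j(x)=\mathbb R^d$, and is infinite if there is none. Elliptic equations have $\nu=1$, and kinetic Langevin equations have $\nu=2$.

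The SDE linearised at $x$ has transition law (Ozaki, 1992)

$$
\mathsf L_\delta(x)=\mathcal N(m_\delta,G_\delta),\qquad m_\delta=x+\int_0^\delta e^{sJ}b\,ds,\qquad G_\delta=\int_0^\delta e^{sJ}a\,e^{sJ^\top}ds.\tag{4}
$$

It has a density exactly when $\nu(x)<\infty$. When $\mu$ is affine, it is the true transition law.

## 3 The Limit of the Marginalised Filter

### 3.1 Marginalised Filters of Arbitrary Order

Fix integers $q\ge1$, $p\ge q+1$ and $N\ge p-q$, and nodes $0<c_1<\dots<c_N\le1$. Let $z$ solve the linearised random ODE

$$
\dot z=b+J(z-x)+\sigma\dot\beta,\qquad z(0)=x.\tag{5}
$$

As is usual for ODE filters, we start a $q$-times integrated Brownian prior from the exact initial derivatives:

$$
Y(t)=\sum_{j=0}^qz^{(j)}(0)\frac{t^j}{j!}+\eta\int_0^t\frac{(t-s)^q}{q!}\,dW_s.\tag{6}
$$

These derivatives are affine in $\xi$ and follow from $z^{(j+1)}=Jz^{(j)}+\sigma\beta^{(j+1)}$ for $j\ge1$. The residual is

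$$
\mathcal Z(t)=\dot Y(t)-b-J(Y(t)-x)-\sigma\dot\beta(t).\tag{7}
$$

> **Algorithm 1 (Marginalised filter of order $q$).** Set $\widetilde X_0=x_0$. For $k=0,\dots,K-1$:
> 1. With $x=\widetilde X_{k\delta}$, form the Gaussian law of $(Y(0),\dots,Y^{(q)}(0),\xi_0,\dots,\xi_{p-1})$.
> 2. By Kalman filtering, compute the law $\mathsf F_\delta(x)$ of $Y(\delta)$ given $\mathcal Z(c_1\delta)=\dots=\mathcal Z(c_N\delta)=0$.
> 3. Draw $\widetilde X_{(k+1)\delta}$ from $\mathsf F_\delta(x)$.

The cheapest instance has $p=q+1$ and the single node $c_1=1$. For $q=1$, it differs from the original EKF1 filter only in the linearisation point. For affine $\mu$, Algorithm 1 is exact Bayesian conditioning.

The scale $\eta$ is fixed until Section 3.5. Convergence in law refers to piecewise linear interpolations in $C([0,T];\mathbb R^d)$ as $\delta\to0$. The following assumption holds throughout.

**Assumption 1 (Regularity).** The drift $\mu$ is $C^\infty$, and (1) does not explode from any starting point.

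### 3.2 The Limit Diffusion

Let $\kappa\in(0,1]$ be the squared norm of the projection, in $L^2[0,1]$, of the constant $1$ onto the span of the functions $s\mapsto(c_i-s)^{q-1}\mathbf 1_{s<c_i}$. For the single node $c_1=1$, we have $\kappa=(2q-1)/q^2$. Define

$$
\Gamma(x)=\frac{\kappa}{\eta^2}\,(J^q)^\top\Pi_q\,J^q,\qquad M(x)=\big(I+a\Gamma(x)\big)^{-1},\tag{8}
$$

and consider

$$
d\bar X_t=M(\bar X_t)\mu(\bar X_t)\,dt+\sigma\big(I+\sigma^\top\Gamma(\bar X_t)\sigma\big)^{-1/2}dB_t,\qquad \bar X_0=x_0.\tag{9}
$$

This equation has drift $M\mu$ and noise covariance $Ma$.

**Assumption 2 (Constant rank and non-explosion).** The dimension of $V_q(x)$ does not depend on $x$, and (9) does not explode from any starting point.

The rank condition is automatic for $q=1$. The whole assumption holds if $\mu$ is affine, if $q=1$ and $D\mu$ is bounded, or if $\nu(x)\le q$ everywhere.

**Theorem 3.1 (Limit diffusion).**

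1. *Under Assumption 2, the output of Algorithm 1 converges in law to $\bar X$. So does the output of the original EKF1 filter, with $q=\kappa=1$.*
2. *Under Assumption 2, if $V_{q+1}=V_q$ everywhere, then (9) is the SDE (1). If $V_{q+1}(x_0)\ne V_q(x_0)$, then the laws of $\bar X$ and $X$ are mutually singular.*
3. *If $q\ge d$, the output of Algorithm 1 converges in law to $X$, without Assumption 2.*

The proof is in Section 6.2. When $\nu$ is finite and constant, the criterion in part 2 is $q\ge\nu$.

**Remark 3.1.** For $q=1$, the identity $V_2\equiv V_1$ says that $\Pi_1\mu(x)$ depends only on $\Pi_1x$, so that $\Pi_1X$ is deterministic. Hence, whenever $a$ is singular and $X_t$ has a density, (9) differs from (1).

**Remark 3.2.** For affine drift, $V_{q+1}\neq V_q$ holds exactly when, for some vector $\omega$, the $q$-th derivative of $\omega^\top X$ exists and has a nonzero Brownian part. Thus the filter fails precisely when *the prior has the correct smoothness in some direction*. The increments of that derivative are then modelled twice, once by $B$ and once by $W$. Conditioning forces the two to agree, so their precisions add.

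### 3.3 Exact Conditioning

The affine case already shows that linearisation is not the source of the bias. The nonlinear model (3) can also be conditioned exactly, by evaluating the joint density of $Y(\delta)$ and the residual at zero residual. Put $\Sigma_\delta=a+\eta^2\delta^2I/12$ and $|y|_*^2=y^\top\Sigma_\delta^{-1}y$.

**Proposition 3.2 (Exact conditioning).** *Suppose that the derivatives of $\mu$ of orders one to three are bounded. The exact conditional density of $Y(\delta)$ in (3) is proportional to*

$$
\exp\Big(-\frac1{2\delta}\big|y-x-\tfrac\delta2(\mu(x)+\mu(y))\big|_*^2-\frac\delta{24}\big|\mu(y)-\mu(x)\big|_*^2\Big).\tag{10}
$$

*The chain with this transition density converges in law to the diffusion with covariance $Ma$ and drift*

$$
M\mu-\frac1{2\eta^2}\,\mathbb E\big[w\,\langle\Pi_1Jw,\,D^2\mu[w,w]\rangle\big],\qquad w\sim\mathcal N(0,Ma),\tag{11}
$$

*where $q=\kappa=1$. The original EKF0 filter converges in law to $X$.*

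The proof is in Section 6.3. EKF0 is consistent because it replaces the second term of (10) by a constant.

The exponent in (10) is minus a least-squares action, evaluated on linear interpolants of the path and the drift. In this form the effect resembles the locking of low-order finite elements for thin beams (Arnold, 1981).

### 3.4 Transition Densities and the Likelihood

A correct limit only requires the prior to leave the Brownian increment free. A correct transition density requires it to leave further coefficients free. We write $\mathrm{TV}\in[0,1]$ for the total variation distance.

**Theorem 3.3 (Transition densities).** *Let $\nu=\nu(x)<\infty$.*

1. *If $q\ge2\nu-1$, then $\mathrm{TV}(\mathsf F_\delta(x),\mathsf L_\delta(x))=O(\delta^{2(q-2\nu+2)})$. The bound is uniform on compact sets on which $V_\nu=\mathbb R^d$.*
2. *If $\nu\le q\le2\nu-2$, then $\mathrm{TV}(\mathsf F_\delta(x),\mathsf L_\delta(x))\to1$.*
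3. *If $q<\nu$, then $\liminf_{\delta\to0}\mathrm{TV}(\mathsf F_\delta(x),\mathsf L_\delta(x))>0$.*

The proof is in Section 6.4. The threshold comes from Hermite interpolation. The posterior keeps $z$ close to a polynomial of degree $q$, while the states at the two ends of a step prescribe $2\nu$ values and derivatives of the smoothest coordinate.

To compare with the true nonlinear SDE, we restrict the class of models.

**Assumption 3 (Model class).** Either $\mu$ is affine and $\nu<\infty$, or $\Pi_1D\mu(x)\sigma$ does not depend on $x$ and $\nu\le2$.

In both cases $\nu$ is constant. The second case contains every elliptic equation of the form (1), and both models of Section 4.

**Theorem 3.4 (Zero–one law).** *Under Assumption 3, the total variation distance between the laws of $(\widetilde X_{k\delta})_{k\le K}$ from Algorithm 1 and of $(X_{k\delta})_{k\le K}$ tends to $0$ if $q\ge2\nu-1$, and to $1$ otherwise.*

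The proof is in Section 6.5. In the first case, the ratio of the filter's likelihood to the true likelihood of all $K$ observations tends to one in probability.

### 3.5 Calibration of the Prior

One might hope to keep a low-order prior and tune its scale.

**Proposition 3.5 (Step-dependent scale).** *Let $\eta=\eta_\delta>0$ in Algorithm 1.*

1. *If $\eta_\delta\to\infty$ and $\eta_\delta\delta^q\to0$, the output converges in law to $X$.*
2. *If $q<\nu(x)<\infty$, then $\liminf_{\delta\to0}\mathrm{TV}(\mathsf F_\delta(x),\mathsf L_\delta(x))>0$ for every choice of $\eta_\delta$.*

The proof is in Section 6.2. A prior vague enough to leave the increment free adds more variance to the smooth coordinates than the SDE itself does.

## 4 Examples

Both models below have $\nu=2$ and satisfy Assumption 3. With fixed $\eta$, Theorems 3.1 and 3.4 give the following.

| Order of the prior | Limit in law | TV distance between discrete path laws |
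|---|---|---|
| $q=1$ | the wrong diffusion (9) | tends to $1$ |
| $q=2$ | the true diffusion | tends to $1$ |
| $q\ge3$ | the true diffusion | tends to $0$ |

We now compute (9) for the original EKF1 filter.

### 4.1 Kinetic Langevin Dynamics

Let $U$ be smooth and grow at least linearly, and consider

$$
dX^0=X^1dt,\qquad dX^1=-\big(\nabla U(X^0)+\gamma X^1\big)dt+\sqrt{2\gamma}\,dB .
$$

Then $\Gamma=\eta^{-2}\operatorname{diag}(0,I)$ and $M=\operatorname{diag}(I,\lambda I)$, with $\lambda=\eta^2/(\eta^2+2\gamma)$. The limit is the Langevin equation with potential $\lambda U$ and friction $\lambda\gamma$. Its invariant density is proportional to

$$
\exp\big(-\lambda U(x^0)-|x^1|^2/2\big).
$$

The position marginal is tempered while the velocity marginal is exact, so monitoring the kinetic temperature would not reveal the error. Matching the prior to the quadratic variation of the velocity, $\eta^2=2\gamma$, gives $\lambda=1/2$.

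### 4.2 The FitzHugh–Nagumo Model

The test problem of Le Fay et al. (2025) has $\sigma=(0,\sigma_0)^\top$ and

$$
\mu_0(x)=\varepsilon^{-1}\big(s+x^0-(x^0)^3-x^1\big),\qquad \mu_1(x)=\alpha+\gamma x^0-x^1 .
$$

Here $\Gamma=\eta^{-2}\nabla\mu_0\nabla\mu_0^\top$. With $\lambda=\big(1+\sigma_0^2/(\eta\varepsilon)^2\big)^{-1}$, equation (9) becomes

$$
d\bar X^0=\mu_0\,dt,\qquad d\bar X^1=\big[\lambda\mu_1+(1-\lambda)\big(1-3(\bar X^0)^2\big)\mu_0\big]dt+\sqrt\lambda\,\sigma_0\,dB .
$$

To check non-explosion, let $U\ge0$ be a primitive of $y\mapsto y^3+(\gamma-1)y+\alpha-s$. The function $H=\varepsilon\mu_0^2/(2\lambda)+U(x^0)$ has compact level sets, and the generator maps it to

$$
\big(1-\varepsilon-3(x^0)^2\big)\mu_0^2+\sigma_0^2/(2\varepsilon)\le C(1+H).
$$

This also covers the true equation, which is the case $\lambda=1$.

For $\varepsilon=0.1$, $\sigma_0=0.3$ and $\eta=1$, we get $\lambda=1/10$. With $s=0$, $\alpha=0.8$ and $x_0=0$, the initial drift of the second coordinate is $0.08$ instead of $0.8$. This gives a cause for the reported bias that no refinement of the grid can remove.

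## 5 Discussion

In the marginalised filter, the prior on the solution also acts as a prior on the driving noise. For controllable models under the assumptions above, there are three regimes. Below order $\nu$, the prior changes the drift and the diffusion. From $\nu$ to $2\nu-2$, it leaves them intact but suppresses fluctuations within a step, which makes the transition density asymptotically singular. From $2\nu-1$ on, it has neither effect. The prior should therefore be *smoother* than the solution. For the two models of Section 4, a three-times integrated prior, a quartic Brownian approximation and one Kalman update per step suffice.

We have treated constant $\sigma$ and integrated Brownian priors of the same order in all coordinates. For $q\ge2$ and nonlinear drift, the results concern the frozen Jacobian in (5), and other linearisations may have other limits. Theorem 3.4 does not cover nonlinear models with $\nu\ge3$. We have run no simulations, and we do not claim that the filter is cheaper than computing (4) directly.

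## 6 Supplementary Material

We write $\|\cdot\|$ for the $L^2[0,1]$ norm and for operator norms, and $\|\cdot\|_\infty$ for the supremum norm. Estimates hold for small $\delta$. The constants $C,c>0$ do not depend on $\delta$, and are uniform over compact sets of pairs $(b,J)$ satisfying the stated rank conditions. In Lemmas 6.1 and 6.2 they do not depend on $\eta$ either.

### 6.1 Auxiliary results

Let $\mathcal U\subset L^2([0,1];\mathbb R^m)$ be the space of polynomials of degree less than $p$. Under the prior, $\xi$ is standard Gaussian on $\mathcal U$. Set

$$
w=\sigma\xi_0+\sqrt\delta\,b,\qquad \xi^\perp=\xi-\xi_0,\qquad v(u)=\sqrt\delta\,\dot z(\delta u),\qquad g(u)=\sqrt\delta\,z^{(q+1)}(\delta u).
$$

Equation (5) reads $v(u)=w+\sigma\xi^\perp(u)+\delta J\int_0^uv$. Thus $v$ and $g$ are linear functions of $(w,\xi^\perp)$, defined for every $w\in\mathbb R^d$. By Grönwall's inequality,

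$$
\|v-w-\sigma\xi^\perp\|_\infty\le C\delta\big(|w|+\|\xi^\perp\|\big).\tag{12}
$$

Differentiating (5) gives

$$
g=J^qv+\sum_{i=1}^q\delta^{-i}J^{q-i}\sigma\,\xi^{(i)},\qquad g'=\delta Jg+\delta^{-q}\sigma\,\xi^{(q+1)}.\tag{13}
$$

Define

$$
k_i(s)=\Big(\frac{(c_i-s)^{q-1}}{(q-1)!}I-\delta\frac{(c_i-s)^q}{q!}J\Big)\mathbf 1_{s<c_i},\qquad \Lambda f=\int_0^1\frac{(1-s)^q}{q!}f(s)\,ds .
$$

Let $P_\delta$ be the orthogonal projector of $L^2([0,1];\mathbb R^d)$ onto the span of the functions $k_i^\top\theta$, for $i\le N$ and $\theta\in\mathbb R^d$. The scalar functions $(c_i-s)^{q-1}\mathbf 1_{s<c_i}$ are linearly independent. Hence $P_\delta$ has rank $Nd$ and $\|P_\delta-P_0\|\le C\delta$. The projector $P_0$ commutes with constant matrices, and $\|P_0\theta\|^2=\kappa|\theta|^2$ for constant $\theta$.

The density in the next lemma is the Gibbs weight of Fischer et al. (2026), written for our model.

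**Lemma 6.1 (One-step posterior).** *Under the posterior, $\xi$ has density proportional to $e^{-\mathcal E/2}$, where $\mathcal E=\|\xi\|^2+\eta^{-2}\|P_\delta g\|^2$. Moreover,*

$$
Y(\delta)=z(\delta)+\delta^{q+1/2}\big(\eta\zeta-\Lambda(I-P_\delta)g\big),\tag{14}
$$

*where $\zeta$ is centred Gaussian, independent of $\xi$, with $cI\preceq\operatorname{Cov}\zeta\preceq CI$. For all $(w,\xi^\perp)$,*

$$
\|g\|_\infty\le C\|P_\delta g\|.\tag{15}
$$

*Finally, the posterior moments satisfy*

$$
\|\mathbb E\xi\|^2+\eta^{-2}\|\mathbb Eg\|_\infty^2\le C\min\mathcal E,\qquad \mathbb E\|\xi-\mathbb E\xi\|^2\le C,\qquad \mathbb E\|g-\mathbb Eg\|_\infty^2\le C\eta^2.\tag{16}
$$

*Proof.* By Taylor's formula and Brownian scaling, for a standard Brownian motion $\widetilde W$,

$$
(Y-z)(\delta u)=\delta^{q+1/2}\int_0^u\frac{(u-s)^q}{q!}\big(\eta\,d\widetilde W_s-g(s)\,ds\big).
$$

Since $\mathcal Z=(\frac d{dt}-J)(Y-z)$, we obtain $\mathcal Z(c_i\delta)=\delta^{q-1/2}\int_0^1k_i\,(\eta\,d\widetilde W-g\,ds)$. The observations therefore say that the component of the white noise $d\widetilde W$ in the range of $P_\delta$ equals $\eta^{-1}P_\delta g$. Bayes' rule gives the density of $\xi$.

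The orthogonal component of the white noise is unaffected. This gives (14), with $\operatorname{Cov}\zeta=\Lambda(I-P_\delta)\Lambda^*$. At $\delta=0$ this matrix is a positive multiple of $I$, because $(1-s)^q$ is not piecewise polynomial of degree $q-1$.

For (15), put $n=p-q$. Since $\beta^{(p+1)}=0$, we have $z^{(p+1)}=Jz^{(p)}$, that is, $g^{(n)}=\delta Jg^{(n-1)}$. Hence $\|g-\pi\|_\infty\le C\delta\|\pi\|_\infty$, where $\pi$ is the Taylor polynomial of $g$ of degree $n-1$ at $0$.

Next, $P_0$ is injective on polynomials $\pi$ of degree less than $n$. Indeed, $\int_0^u(u-s)^{q-1}\pi(s)\,ds$ is $u^q$ times a polynomial of degree less than $n\le N$. If it vanishes at all $N$ nodes, it vanishes identically, and so does $\pi$. Therefore $\|P_\delta g\|\ge(c-C\delta)\|\pi\|_\infty$, which proves (15).

The posterior is Gaussian, so its mean minimises $\mathcal E$. Together with (15), this gives the first bound in (16). Let $L$ be the linear part of $\xi\mapsto\eta^{-1}P_\delta g$. Then

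$$
\operatorname{Cov}\xi=(I+L^*L)^{-1}\preceq I,\qquad \operatorname{Cov}(L\xi)=L(I+L^*L)^{-1}L^*\preceq I .
$$

Both operators have rank at most $mp$. The other two bounds follow, using (15) for $g-\mathbb Eg$. ∎

**Lemma 6.2 (Reduction to the increment).** *Define the symmetric matrix $\Gamma_\delta\succeq0$ by*

$$
w^\top\Gamma_\delta w=\min_{\xi^\perp}\big\{\|\xi^\perp\|^2+\eta^{-2}\|P_\delta g(w,\xi^\perp)\|^2\big\},\tag{17}
$$

*and let $M_\delta=(I+a\Gamma_\delta)^{-1}$. Then $\Gamma_\delta$ is non-increasing in $\eta$ and $\|\Gamma_\delta\|\le C\eta^{-2}$. Under the posterior, $Y(\delta)=x+\sqrt\delta\,w+R$, where*

$$
\mathbb Ew=\sqrt\delta\,M_\delta b,\qquad \operatorname{Cov}w=\sigma(I+\sigma^\top\Gamma_\delta\sigma)^{-1}\sigma^\top=M_\delta a,
$$

$$
|\mathbb ER|\le C(1+\eta^{-1})\delta^2,\qquad \|\operatorname{Cov}R\|\le C(\delta^3+\eta^2\delta^{2q+1}).
$$

*Proof.* Monotonicity is clear from (17). Taking $\xi^\perp=0$ gives $g=J^qv=O(|w|)$, and hence the bound on $\Gamma_\delta$. Taking also $\xi_0=0$ shows that $\min\mathcal E\le C\eta^{-2}\delta$.

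Integrating out $\xi^\perp$, the density of $\xi_0$ is proportional to $\exp(-\frac12|\xi_0|^2-\frac12w^\top\Gamma_\delta w)$. The moments of $w$ follow by completing the square and using

$$
(I+a\Gamma_\delta)^{-1}=I-\sigma(I+\sigma^\top\Gamma_\delta\sigma)^{-1}\sigma^\top\Gamma_\delta.\tag{18}
$$

We have $z(\delta)-x=\sqrt\delta\int_0^1v$ and $\int_0^1\xi^\perp=0$. By (12) and (14), $R$ is a linear function of $(w,\xi^\perp,\zeta)$ with

$$
|R|\le C\delta^{3/2}\big(|w|+\|\xi^\perp\|\big)+C\delta^{q+1/2}\big(\|g\|+\eta|\zeta|\big).
$$

By linearity, this inequality applies both to the means and to the centred variables. Now use (16). ∎

**Lemma 6.3 (Effective penalty).** *If $\dim V_q$ is constant, then $\Gamma_\delta=\Gamma+O(\delta)$. If $q\ge d$, then $\sigma^\top\Gamma_\delta=O(\delta)$, with no rank condition.*

*Proof. Upper bound.* By constant rank, there are $\alpha_1,\dots,\alpha_q\in\mathbb R^m$ with $|\alpha_i|\le C|w|$ and

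$$
\sum_{i=1}^qJ^{q-i}\sigma\alpha_i=-(I-\Pi_q)J^qw .
$$

Let $\xi^\perp$ be the polynomial $\sum_{i=1}^q\alpha_i(\delta u)^i/i!$ minus its mean. It lies in $\mathcal U$ because $q<p$. We have $\|\xi^\perp\|_\infty\le C\delta|w|$ and $\delta^{-i}\xi^{(i)}=\alpha_i+O(\delta|w|)$. By (12) and (13),

$$
\|g-\Pi_qJ^qw\|_\infty\le C\delta|w|.\tag{19}
$$

Substituting in (17) gives $w^\top\Gamma_\delta w\le w^\top\Gamma w+C\delta|w|^2$.

*Lower bound.* At the minimiser in (17), the bound on $\Gamma_\delta$ and (15) give $\|\xi^\perp\|+\|g\|_\infty\le C|w|$. Applying $\Pi_q$ to (13) gives

$$
\Pi_qg=\Pi_qJ^qv,\qquad \Pi_qg'=\delta\,\Pi_qJg .
$$

By the first identity and (12), the average of $\Pi_qg$ over $[0,1]$ is $\Pi_qJ^qw+O(\delta|w|)$. By the second, $\Pi_qg$ stays within $C\delta|w|$ of its average. Since $P_0$ commutes with $\Pi_q$,

$$
\|P_\delta g\|\ge\|P_0\Pi_qg\|-C\delta|w|\ge\sqrt\kappa\,|\Pi_qJ^qw|-C\delta|w| .
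$$

Hence $w^\top\Gamma_\delta w\ge w^\top\Gamma w-C\delta|w|^2$.

*The case $q\ge d$.* By the Cayley–Hamilton theorem, $J^q=\sum_{i=1}^q\gamma_iJ^{q-i}$ with bounded scalars $\gamma_i$. For $w=\sigma\theta$, use $\alpha_i=-\gamma_i\theta$ in the upper bound. The argument for (19) now gives $\|\xi^\perp\|+\|g\|\le C\delta|\theta|$, so $\sigma^\top\Gamma_\delta\sigma=O(\delta^2)$. As $\Gamma_\delta\succeq0$ is bounded, the Cauchy–Schwarz inequality gives $\sigma^\top\Gamma_\delta=O(\delta)$. ∎

The next estimate is classical (Seidman, 1988). We prove the form that we need.

**Lemma 6.4 (Gramian).** *If $V_\nu=\mathbb R^d$, then $G_\delta\succeq c(\delta a+\delta^{2\nu-1}I)$.*

*Proof.* We have $\theta^\top G_\delta\theta=\delta\|f\|^2$, with $f(u)=\sigma^\top e^{\delta uJ^\top}\theta$. This function is within $C\delta^\nu|\theta|$ of its Taylor polynomial of degree $\nu-1$. By equivalence of norms, that polynomial has norm at least

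$$
c\sum_{j<\nu}\delta^j|\sigma^\top(J^\top)^j\theta|\ge c'\big(|\sigma^\top\theta|+\delta^{\nu-1}|\theta|\big).
$$

The remainder is absorbed for small $\delta$. ∎

The following lemma corrects a defect by differentiating it, a device known in control theory as algebraic solvability (see Coron, 2007).

**Lemma 6.5 (Polynomial trajectories).** *Let $V_\nu=\mathbb R^d$ and $q\ge\nu$. Let $b\in\mathbb R^d$ and a smooth $h:[0,\delta]\to\mathbb R^m$ satisfy $|b|+\max_{j\le q}\|h^{(j)}\|_\infty\le\Theta$. Then there is a polynomial $\tilde h$ of degree at most $q$ such that*

$$
\|\tilde h-h\|_\infty\le C\Theta\delta^{q-\nu+1}
$$

*and the solution of $\dot y=b+Jy+\sigma\tilde h$, $y(0)=0$, is a polynomial of degree at most $q$.*

*Proof.* Write $\partial=d/dt$. Let $y_*$ be the degree-$q$ Taylor polynomial at $0$ of the solution driven by $h$, and let $h_*$ be the degree-$(q-1)$ Taylor polynomial of $h$. Matching coefficients gives

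$$
(\partial-J)y_*=b+\sigma h_*-r\,t^q
$$

for a vector $r$ with $|r|\le C\Theta$. Write $r=\sum_{j<\nu}J^j\sigma r_j$ with $|r_j|\le C\Theta$, and set

$$
\tilde y=y_*-\sum_{j<\nu}\sum_{i<j}J^i\sigma r_j\,\partial^{j-1-i}t^q,\qquad \tilde h=h_*-\sum_{j<\nu}r_j\,\partial^jt^q .
$$

The identity $(\partial-J)\sum_{i<j}J^i\partial^{j-1-i}=\partial^j-J^j$ gives $(\partial-J)\tilde y=b+\sigma\tilde h$. In $\tilde y$, at most $\nu-2$ derivatives fall on $t^q$, so $\tilde y(0)=0$. In $\tilde h$, at most $\nu-1$ do, which gives the bound. ∎

**Lemma 6.6 (Linearisation error).** *Under Assumption 3, the true transition law $\mathsf T_\delta(x)$ satisfies $\mathrm{TV}(\mathsf T_\delta(x),\mathsf L_\delta(x))\le C\delta^{3/2}$, locally uniformly in $x$.*

*Proof.* The two laws coincide for affine $\mu$. In the other case, the constant matrix $E=\Pi_1J\sigma$ maps onto $V_1^\perp$, so its pseudo-inverse satisfies $EE^+=\Pi_1$. Put

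$$
\mu_x(y)=b+J(y-x),\qquad r=\Pi_1(\mu-\mu_x),\qquad \Psi(y)=y+\sigma E^+r(y).
$$

Since $Dr\,\sigma=0$, the function $r$ depends only on $\Pi_1y$. Hence $\Psi$ is a bijection. For $|y-x|\le1$, we have $|r(y)|\le C|\Pi_1(y-x)|^2$ and $\|Dr(y)\|\le C|\Pi_1(y-x)|$.

Start $X$ at $x$. As $\Pi_1X$ has finite variation,

$$
d\Psi(X)=\big[\mu_x(\Psi(X))+\Delta(X)\big]dt+\sigma\,dB,\qquad \Delta=\mu-\mu_x-J\sigma E^+r+\sigma E^+Dr\,\mu .
$$

Now $\Pi_1\Delta=r-EE^+r=0$, so $\Delta=\sigma\sigma^+\Delta$. Let $\tau$ be the exit time of $X$ from the unit ball about $x$. For $t\le\tau$, we have $|\Pi_1(X_t-x)|\le Ct$, and so $|\Delta(X_t)|\le C(|X_t-x|^2+t)$. The bound $\mathbb E|X_{t\wedge\tau}-x|^4\le Ct^2$ gives

$$
\mathbb E\int_0^{\delta\wedge\tau}|\sigma^+\Delta(X_t)|^2dt\le C\delta^3,\qquad \mathbb P(\tau\le\delta)\le C\delta^2 .
$$

Up to time $\tau$, the process $\Psi(X)$ solves the linearised SDE driven by $B+\int_0^{\cdot\wedge\tau}\sigma^+\Delta(X_t)\,dt$. Girsanov's theorem and Pinsker's inequality therefore give $\mathrm{TV}(\Psi_\#\mathsf T_\delta,\mathsf L_\delta)\le C\delta^{3/2}$.

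Conditionally on $\Pi_1y$, the map $\Psi$ is a translation by $\sigma E^+r(y)$. The conditional precision of $\mathsf L_\delta$ is the restriction of the quadratic form $G_\delta^{-1}$ to $V_1$. Lemma 6.4 gives $\|G_\delta^{-1/2}\sigma\|\le C\delta^{-1/2}$. Thus, with $y\sim\mathsf L_\delta$,

$$
\mathrm{TV}(\Psi_\#\mathsf L_\delta,\mathsf L_\delta)\le C\delta^{-1/2}\,\mathbb E|\Pi_1(y-x)|^2+\mathbb P(|y-x|>1)\le C\delta^{3/2}.
$$

The claim follows from the triangle inequality, since the bijection $\Psi$ preserves total variation. ∎

### 6.2 Proofs of Theorem 3.1 and Proposition 3.5

We use the following consequence of Stroock and Varadhan (1979, Theorem 11.2.3). Suppose that the increments $I_\delta$ of a family of Markov chains, started at $x$, satisfy

$$
\mathbb EI_\delta=\delta\bar b(x)+o(\delta),\qquad \operatorname{Cov}I_\delta=\delta\bar a(x)+o(\delta),\qquad \mathbb E|I_\delta|^4=O(\delta^2),\tag{20}
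$$

locally uniformly in $x$. If $\bar b$ and $\bar a$ are continuous and their martingale problem is well posed, then the interpolated chains converge in law to its solution. For Gaussian increments, the third condition follows from the first two.

*Proof of Theorem 3.1. Part 1.* Lemmas 6.2 and 6.3 and identity (18) show that $\mathsf F_\delta(x)$ has

$$
\text{mean }\ x+\delta M(x)\mu(x)+O(\delta^2),\qquad \text{covariance }\ \delta M(x)a+O(\delta^2).\tag{21}
$$

Under Assumption 2, equation (9) has smooth coefficients and does not explode. It is therefore well posed, and (20) applies.

The original EKF1 filter is the model (6)–(7) with $q=1$ and $J$ replaced by $\bar J=D\mu(\bar x)$, conditioned on

$$
\mathcal Z(\delta)=\rho,\qquad \rho=\mu(\bar x)-\mu(x)-\bar J(\bar x-x)=O(\delta^2).
$$

Since $\Pi_1$ does not depend on $J$, the replacement changes $M$ by $O(\delta)$. Observing $\rho$ instead of $0$ leaves the covariance unchanged. In terms of prior covariances, it shifts the mean by at most

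$$
\|\operatorname{Cov}Y(\delta)\|^{1/2}\,\big|(\operatorname{Cov}\mathcal Z(\delta))^{-1/2}\rho\big| .
$$

Here $\operatorname{Cov}Y(\delta)=4\delta a+\eta^2\delta^3I/3$ and $\operatorname{Cov}\mathcal Z(\delta)\succeq c\delta I$. The shift is $O(\delta^2)$, so (21) still holds.

*Part 2.* We have $V_{q+1}=V_q$ if and only if $\Pi_qJ^q\sigma=0$. In that case $\sigma^\top\Gamma=0$ and $M=I$. In general,

$$
a-Ma=\sigma\big[I-(I+\sigma^\top\Gamma\sigma)^{-1}\big]\sigma^\top\succeq0 .
$$

If $\Pi_qJ^q\sigma\ne0$, the bracket is nonzero and its range lies in that of $\sigma^\top$, on which $\sigma$ is injective. Hence $Ma\ne a$. If this happens at $x_0$, continuity shows that the quadratic variation of $\bar X$ on $[0,T]$ almost surely has trace less than $T\operatorname{tr}a$. The laws of $\bar X$ and $X$ are therefore singular.

*Part 3.* Lemma 6.3 and (18) give $M_\delta=I+O(\delta)$. By Lemma 6.2, (20) holds with $(\bar b,\bar a)=(\mu,a)$. ∎

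*Proof of Proposition 3.5.* In part 1, Lemma 6.2 gives $M_\delta\to I$, $\mathbb ER=O(\delta^2)$ and $\operatorname{Cov}R=o(\delta)$. So (20) holds with $(\mu,a)$.

For part 2, suppose that the distance tends to $0$ along a sequence of steps. As both laws are Gaussian, the ratio of the two variances of any nonzero linear functional then tends to $1$.

Take a unit vector $\omega\perp V_q$. By (4), the variance of $\omega^\top y$ under $\mathsf L_\delta$ is at most $C\delta^{2q+1}$. By (14), its variance under $\mathsf F_\delta$ is at least $c\eta_\delta^2\delta^{2q+1}$. So $\eta_\delta$ is bounded along the sequence, say by $\eta_*$.

Let $M_*$ be the matrix (8) for $\eta_*$. Monotonicity in Lemma 6.2, and Lemma 6.3 at the single point $x$, show that the covariance of $\mathsf F_\delta$ is at most $\delta M_*a+O(\delta^2)$. Since $q<\nu<\infty$, we have $V_{q+1}\ne V_q$. As above, some $\theta$ then satisfies $\theta^\top M_*a\theta<\theta^\top a\theta$. But $G_\delta=\delta a+O(\delta^2)$, so the variance ratio for $\theta$ cannot tend to $1$. ∎

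### 6.3 Proof of Proposition 3.2

Under the prior in (3), define

$$
S=\dot Y(\delta)-b-\sigma\dot\beta(\delta)=\eta W_\delta-2\sqrt{3/\delta}\,\sigma\xi_1,
$$

$$
S'=Y(\delta)-x-\delta b-\tfrac\delta2S=\sqrt\delta\,\sigma\xi_0+\eta\Big(\int_0^\delta W_s\,ds-\tfrac\delta2W_\delta\Big).
$$

These are independent centred Gaussians with covariances $12\Sigma_\delta/\delta$ and $\delta\Sigma_\delta$. The residual equals $S-(\mu(Y(\delta))-b)$. The map from $(S',S)$ to $Y(\delta)$ and the residual is a composition of two shears, so it has unit Jacobian. This gives (10).

EKF0 conditions on $S=\mu(\bar x)-b$. Its transition law is therefore $\mathcal N\big(x+\frac\delta2(b+\mu(\bar x)),\delta\Sigma_\delta\big)$, which satisfies (20) with $(\mu,a)$.

For the exact chain, change variables to

$$
h=(\delta\Sigma_\delta)^{-1/2}\big(y-x-\tfrac\delta2(b+\mu(y))\big).
$$

This is a global diffeomorphism for small $\delta$, because $D\mu$ is bounded. Put $w=a^{1/2}h$ and $s=(\mu(y)-b)/\sqrt\delta$. Since $\Sigma_\delta^{1/2}=a^{1/2}+O(\delta)$,

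$$
y-x=\sqrt\delta\,w+\delta b+O\big(\delta^{3/2}(1+|h|)\big),
$$

$$
s=Jw+\sqrt\delta\big(Jb+\tfrac12D^2\mu[w,w]\big)+O\big(\delta(1+|h|)^3\big).
$$

Relative to $\mathcal N(0,I)$, the density of $h$ is proportional to $\det(I-\frac\delta2D\mu(y))^{-1}\exp(-\frac{\delta^2}{24}|s|_*^2)$. The determinant is $1+O(\delta)$. The matrix $\frac{\delta^2}{12}\Sigma_\delta^{-1}-\eta^{-2}\Pi_1$ is positive semidefinite and $O(\delta^2)$. Since $s\mapsto\exp(-|\Pi_1s|^2/2\eta^2)$ has bounded derivatives, the weight equals

$$
e^{-w^\top\Gamma w/2}\Big(1-\frac{\sqrt\delta}{\eta^2}\big\langle\Pi_1Jw,\;Jb+\tfrac12D^2\mu[w,w]\big\rangle\Big)+O\big(\delta(1+|h|)^4\big).
$$

The leading factor turns the law of $w$ into $\mathcal N(0,Ma)$. The term of order $\sqrt\delta$ is odd in $h$, so it does not affect the normalisation. Using $b-Ma\Gamma b=Mb$, we obtain (20) with covariance $Ma$ and drift (11). The corresponding SDE has smooth coefficients of at most linear growth, so it is well posed. ∎

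### 6.4 Proof of Theorem 3.3

Part 3 is contained in Proposition 3.5.

*Part 1.* We show that the noise directions that determine the endpoint are close to directions that the prior does not penalise. Put $\epsilon=\delta^{q-2\nu+2}$. On $L^2([0,1];\mathbb R^m)$, define

$$
Af=\sqrt\delta\,G_\delta^{-1/2}\int_0^1e^{\delta(1-u)J}\sigma f(u)\,du .
$$

Then $AA^*=I$ and $G_\delta^{-1/2}(z(\delta)-m_\delta)=A\xi$.

Let $\mathcal U_0\subset\mathcal U$ consist of those $\xi$ for which the solution of (5) with $b=0$ is a polynomial of degree at most $q$. Let $Q$ be the orthogonal projector of $L^2$ onto $\mathcal U_0$. The function $g$ depends on $\xi$ only through $(I-Q)\xi$. By Lemma 6.1, $Q\xi$ is therefore standard Gaussian on $\mathcal U_0$ under the posterior, and independent of $((I-Q)\xi,g,\zeta)$.

For a unit vector $\theta$, we have $A^*\theta(u)=\sqrt\delta\,h(\delta u)$, where $h(t)=\sigma^\top e^{(\delta-t)J^\top}G_\delta^{-1/2}\theta$. By Lemma 6.4, Lemma 6.5 applies with $b=0$ and $\Theta=C\delta^{1/2-\nu}$. It gives an element of $\mathcal U_0$ whose distance from $A^*\theta$ is at most

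$$
C\delta^{1/2}\,\delta^{1/2-\nu}\,\delta^{q-\nu+1}=C\epsilon .
$$

Hence $\|A(I-Q)\|\le C\epsilon$.

Apply Lemma 6.5 again, with $h=0$ and $b=\mu(x)$. It gives some $\xi\in\mathcal U$ with $g=0$ and $\|\xi\|\le C\delta^{q-\nu+3/2}\le C\epsilon$. So $\min\mathcal E\le C\epsilon^2$, and (16) gives $\|\mathbb E\xi\|+\|\mathbb Eg\|\le C\epsilon$.

By (14),

$$
G_\delta^{-1/2}(Y(\delta)-m_\delta)=AQ\xi+\Big[A(I-Q)\xi+\delta^{q+1/2}G_\delta^{-1/2}\big(\eta\zeta-\Lambda(I-P_\delta)g\big)\Big].
$$

The first term is centred, with covariance $I-A(I-Q)A^*=I+O(\epsilon^2)$, and it is independent of the bracket. Also $\delta^{q+1/2}\|G_\delta^{-1/2}\|\le C\delta^{q-\nu+1}\le C\epsilon$. By (16), the bracket has mean $O(\epsilon^2)$ and covariance $O(\epsilon^2)$.

The left side is thus Gaussian, with mean $O(\epsilon^2)$ and covariance $I+O(\epsilon^2)$. Its Kullback–Leibler divergence from $\mathcal N(0,I)$ is $O(\epsilon^4)$, and Pinsker's inequality gives the claim.

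*Part 2.* Here $\nu\ge2$. Take a unit vector $\omega\perp V_{\nu-1}$ and set $f(u)=\omega^\top(z(\delta u)-x)$. Since $\omega^\top J^i\sigma=0$ for $i\le\nu-2$,

$$
f^{(j)}(u)=\delta^j\omega^\top J^{j-1}\big(b+J(z(\delta u)-x)\big),\qquad1\le j\le\nu-1.\tag{22}
$$

Repeated integration by parts gives the Hermite–Obreshkov formula

$$
H(f):=\int_0^1u^{\nu-1}(1-u)^{\nu-1}f^{(2\nu-1)}(u)\,du=\sum_{j=0}^{\nu-1}\big(\alpha_jf^{(j)}(1)-\alpha_j'f^{(j)}(0)\big).
$$

The coefficients depend only on $\nu$, and $|\alpha_0|=(2\nu-2)!$. By (22), $H(f)$ equals $\ell^\top z(\delta)$ plus a deterministic constant, where $\ell=\alpha_0\omega+O(\delta)$.

Since $q\le2\nu-2$, the functional $H$ vanishes on polynomials of degree at most $q$. Its second expression involves only derivatives of order below $\nu\le q$. Subtracting from $f$ its Taylor polynomial of degree $q$ therefore gives

$$
|H(f)|\le C\|f^{(q+1)}\|_\infty\le C\delta^{q+1/2}\|g\|_\infty .
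$$

Apply this to the centred variables. By (14) and (16), $\operatorname{Var}(\ell^\top Y(\delta))\le C\delta^{2q+1}$. By Lemma 6.4, $\ell^\top G_\delta\ell\ge c\delta^{2\nu-1}$. The ratio of these variances is $O(\delta^{2(q-\nu+1)})$ and tends to $0$. The two Gaussian laws of $\ell^\top y$ therefore have total variation distance tending to $1$. ∎

### 6.5 Proof of Theorem 3.4

Suppose first that $q\ge2\nu-1$. Theorem 3.3 and Lemma 6.6 give $\mathrm{TV}(\mathsf F_\delta(x),\mathsf T_\delta(x))\le C_r\delta^{3/2}$ for $|x|\le r$. Couple the two chains maximally at each step for as long as they agree. The distance between the path laws is then at most

$$
\mathbb P\Big(\sup_{t\le T}|X_t|>r\Big)+C_rT\delta^{1/2}.
$$

Let $\delta\to0$, and then $r\to\infty$.

If $\nu\le q\le2\nu-2$, Theorem 3.3 and Lemma 6.6 show that the distance tends to $1$ already for the first step.

Finally, let $q<\nu$. Then $\mu$ is affine or $q=1$, so $\dim V_q$ is constant and (21) holds. Fix $n$. The first $n$ increments, divided by $\sqrt\delta$, converge in law to $\mathcal N(0,M(x_0)a)^{\otimes n}$ for the filter and to $\mathcal N(0,a)^{\otimes n}$ for $X$. Total variation is lower semicontinuous under weak convergence. So the lower limit of the distance between the path laws is at least the distance between these two products. Since $M(x_0)a\ne a$, that distance tends to $1$ as $n\to\infty$. ∎
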